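# MONOTONE SMOOTHING DIRECT SEARCH WITH FINITELY MANY DIRECTIONS AND GEOMETRIC STEPSIZES NEEDS ORDER $\epsilon^{-3}$ STEPS ON FINITE MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine the worst-case cost of direct search applied to the exponential smoothing of a finite minimax problem. We consider all methods that move along a fixed finite set of directions and never increase the current smoothing function, with stepsizes that are integer powers of a fixed number or come from an exact linesearch. In every dimension $n\ge2$ we construct an unconstrained problem with three smooth components on which all such methods need order $\epsilon^{-3}$ steps to reach an $\epsilon$-stationary point. The smoothing parameters may be chosen arbitrarily, even with full knowledge of the problem. For three affine components on a box, order $\epsilon^{-2}$ steps are needed to reach an $\epsilon$-optimal value. A simple method attains both orders, also under linear constraints. Finally, we study the algorithm of Liuzzi, Lucidi and Sciandrone, without constraints, with coordinate directions and without its optional step. Its iteration complexity has exact order $\epsilon^{-4}$ for fixed $n\ge3$, and with its default parameters it can need order $2^n$ iterations to reach a fixed accuracy on a convex problem.

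*Key words:* Derivative-free optimization, finite minimax problems, smoothing, lower complexity bounds.

*AMS subject classifications:* 90C56, 90C47, 90C60

## 1. Introduction

Worst-case design and Chebyshev approximation lead to the minimization of the largest of finitely many smooth functions, whose derivatives are often unavailable. A direct search with finitely many directions can stall on a ridge of such an objective. Liuzzi, Lucidi and Sciandrone [1] overcame this difficulty by sampling an exponential smoothing of the maximum and tying the smoothing parameter $\mu$ to the stepsize. They proved that their Algorithm DF has a stationary limit point, but gave no rate.

The price of smoothing was later estimated by Garmanjani and Vicente [2] (see also the survey [3]). Their direct search reduces both $\mu$ and the gradient of the smoothing function to order $\epsilon$ in $O(\epsilon^{-3}|\ln\epsilon|)$ iterations. By comparison, $O(\epsilon^{-2})$ iterations suffice for smooth problems [4], [5]. The same order suffices for minimax problems if one builds models of the individual components [6], [7]. One may therefore hope to recover the lost power of $\epsilon$ by a better rule for $\mu$, a better acceptance test, or longer extrapolation steps. To our knowledge, no lower bound excluding this was available. The optimality result of [8] concerns the dependence on $n$ in the smooth case, and the examples of [9] concern asymptotic properties of pattern search.

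In this paper we show that none of these changes helps, as long as the method is monotone, uses a fixed finite set of directions, and takes geometric or exact stepsizes. On a suitable problem, *every* sequence of such moves that leads to an $\epsilon$-stationary point has at least $c\epsilon^{-3}$ terms. Hence, for the exponential smoothing and this class of methods, the bound of [2] is sharp up to its logarithm, which can be removed. We also show that Algorithm DF has exact order $\epsilon^{-4}$ in its unconstrained coordinate form. Within the class, it can thus be improved by one power of $\epsilon$ and no more.

Like the slow examples of Cartis, Gould and Toint [10], our problem descends with slope of order $\epsilon$ over a distance of order $1/\epsilon$. Two further ingredients are needed. The first is a third, inactive component, which makes every value of $\mu$ ineffective. The second is an arithmetic argument showing that a path cannot gain speed by bouncing between the two sides of a valley.

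Section 2 introduces the problem and the class of methods. Section 3 gives general conditions under which progress along a valley is slow. Section 4 contains the lower bounds and a method attaining them, and Section 5 deals with Algorithm DF. The appendix extends the main lower bound to other smoothing functions.

## 2. Problem definition and descent paths

We consider the problem
$$\min\ f(x)=\max_{1\le i\le q}f_i(x)\qquad\text{s.t.}\quad Ax\le b, \tag{1}$$
where $x\in R^n$, $n\ge2$, and the rows $a_l$ of $A$ have unit norm. We write $\mathcal F$ for the feasible set, $x_0\in\mathcal F$ for the starting point and $f^\star$ for the optimal value.

**Assumption 1.** *The $f_i$ are twice continuously differentiable and $f$ is radially unbounded on $\mathcal F$. For a constant $G$, we have $\|\nabla f_i\|\le G$ and $\|\nabla^2f_i\|\le G$ on $R^n$, and $f(x_0)-f^\star\le G$.*

All our examples satisfy Assumption 1 with an absolute constant $G$.

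**Definition 2.1.** A point $x\in\mathcal F$ is *$\epsilon$-stationary* if there are $\lambda$ in the unit simplex and $\nu\ge0$ such that
$$\Big\|\sum_i\lambda_i\nabla f_i(x)+A^T\nu\Big\|\le\epsilon,\qquad \sum_i\lambda_i\big(f(x)-f_i(x)\big)+\nu^T(b-Ax)\le\epsilon .$$

For $\epsilon=0$ this is the notion of stationarity used in [1]. For $\mu>0$ let
$$f(x,\mu)=\mu\ln\sum_i e^{f_i(x)/\mu},\qquad \lambda_i(x,\mu)=\frac{e^{f_i(x)/\mu}}{\sum_je^{f_j(x)/\mu}} .$$

**Proposition 2.2.** *Under Assumption 1:*

(i) *$f(x,\mu)$ is nondecreasing in $\mu$, and $f(x)\le f(x,\mu)\le f(x)+\mu\ln q$;*

(ii) *$\nabla f(x,\mu)=\sum_i\lambda_i(x,\mu)\nabla f_i(x)$ and $\|\nabla^2f(x,\mu)\|\le G+G^2/\mu$;*

(iii) *$\sum_i\lambda_i(x,\mu)(f(x)-f_i(x))\le\mu\ln q$.*

**Proof.** Points (i) and (ii) follow from [1, Proposition 2.2]. Point (iii) follows from $f(x)\le f(x,\mu)=\sum_i\lambda_if_i(x)-\mu\sum_i\lambda_i\ln\lambda_i$. □

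In particular, without constraints, a point where $\mu$ and $\nabla f(x,\mu)$ are $O(\epsilon)$ is $O(\epsilon)$-stationary. Our lower bound therefore applies to the criterion of [2] as well.

Now fix a nonempty finite set $D$ of nonzero vectors and a number $\theta\in(0,1)$. Let $S=\{\theta^jd:\ d\in D,\ j\in\mathbb Z\}$.

**Definition 2.3.** A move from $x$ to $x'$ is *admissible* for a differentiable function $\Psi$ if $\Psi(x')\le\Psi(x)$, the vector $x'-x$ is a multiple of some $d\in D$, and
$$\text{either}\quad x'-x\in S\qquad\text{or}\quad\nabla\Psi(x')^Td=0 .$$
A *descent path* is a sequence of feasible points $z_0=x_0,z_1,\dots$ such that each move from $z_k$ to $z_{k+1}$ is admissible for $f(\cdot,\mu_k)$, for some $\mu_k>0$.

The sequence $\{\mu_k\}$ need not be monotone or bounded. Nothing is assumed on how the directions and exponents are selected, and rejected trial points are free of charge.

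Without constraints, the definition covers the following methods, whenever they use finitely many directions and omit their optional search step:

- pattern search [11] applied to $f(\cdot,\mu_k)$;
- the methods of [1] and [2], when the expansion and contraction factors are integer powers of one number, as with the usual halving and doubling;
- coordinate descent on $f(\cdot,\mu_k)$ with exact linesearches, in any order.

It does not cover dense sets of directions, nonmonotone steps, arbitrary real stepsizes or multiplier updates.

## 3. Conditions for slow progress along a valley

In this section $C$ denotes constants depending only on $D$ and $\theta$. We first choose the orientation of the valley so that the length of a step across it determines the line on which the step lies.

**Proposition 3.1.** *There are orthonormal vectors $u,w$ and constants $M\ge1$, $\zeta\in(0,1]$ such that:*

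(i) *$\|d\|\le M|u^Td|$ for all $d\in D$;*

(ii) *the values $|u^Tp|/2$, $p\in S$, form an increasing sequence $\{\omega_j\}_{j\in\mathbb Z}$ with $(1+\zeta)^2\omega_j<\omega_{j+1}\le\omega_j/\theta$;*

(iii) *for every $j$ there is $m_j\in[-M,M]$ such that $w^Tp=m_ju^Tp$ whenever $p\in S$ and $|u^Tp|=2\omega_j$.*

**Proof.** Consider the vectors $d\in D$ and the vectors $d\pm\theta^jd'$, where $j\in\mathbb Z$ and $d,d'\in D$ are linearly independent. They are nonzero and countably many, so some unit vector $u$ is orthogonal to none of them. Let $w$ be a unit vector orthogonal to $u$.

Point (i) holds because $D$ is finite. The values in (ii) form a finite union of geometric progressions of ratio $\theta$. Hence the quotients of consecutive values belong to a finite subset of $(1,1/\theta]$, which gives $\zeta$. Finally, by the choice of $u$, two elements of $S$ with the same value of $|u^Tp|$ are parallel. This gives (iii). □

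We attach to a point $x$ the numbers
$$s=u^Tx,\qquad t=w^Tx,\qquad r=|s|,$$
using primes and subscripts in the obvious way. Functions of $(s,t)$ are regarded as functions of $x$. By (i), a move parallel to an element of $D$ satisfies
$$|t'-t|\le\|x'-x\|\le M|s'-s|\le M(r+r'). \tag{2}$$

**Definition 3.2.** Let $\eta,\ell>0$ and let $J$ be an interval. A continuously differentiable function $\Psi(s,t)$, even in $s$, is an *$(\eta,\ell)$-valley over $J$* if
$$\partial_s\Psi>0,\qquad|\partial_t\Psi|\le\eta\Big(1+\frac\ell s\Big)\partial_s\Psi\qquad\text{for all } s>0,\ t\in J .$$

Throughout the section we assume $\eta M\le\zeta/6$ and put $\bar r=6\eta M\ell/\zeta$, so that
$$\eta M(1+\ell/\sigma)\le\zeta/3\qquad\text{for all }\sigma\ge\bar r. \tag{3}$$
Let $\rho_j=(1+\zeta)\omega_j$. Let $j_0$ be the smallest index with $\omega_{j_0}\ge\bar r$, and set $H(\eta,\ell)=\rho_{j_0}$. By Proposition 3.1(ii),
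$$\bar r<H(\eta,\ell)\le2\bar r/\theta\le C\eta\ell. \tag{4}$$

The next proposition shows that the levels $\rho_j$, $j\ge j_0$, cannot be crossed upwards.

**Proposition 3.3.** *Let $\Psi$ be an $(\eta,\ell)$-valley over $J$. Suppose that $x'-x$ is a multiple of $d\in D$, that $t,t'\in J$ and that $\Psi(x')\le\Psi(x)$. Then:*

(i) *$r'-\sigma\le\eta M(1+\ell/\sigma)|s'-s|$ for every positive $\sigma\ge r$;*

(ii) *$r'\le(1+\zeta)\max\{r,\bar r\}$;*

(iii) *if $r\ge\bar r$ and $ss'\ge0$, then $r'\le r$;*

(iv) *if $\nabla\Psi(x')^Td=0$, then $r'<\bar r$;*

(v) *if the move is admissible, $j\ge j_0$ and $r\le\rho_j$, then $r'\le\rho_j$.*

**Proof.** If (i) fails, then (2) gives $r'-\sigma>\eta(1+\ell/\sigma)|t'-t|$. On the segment from $(\sigma,t)$ to $(r',t')$ the first coordinate is at least $\sigma$. The derivative of $\Psi$ along this segment is therefore at least
$$\partial_s\Psi\,\big[(r'-\sigma)-\eta(1+\ell/\sigma)|t'-t|\big]>0 .$$
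Hence $\Psi(r',t')>\Psi(\sigma,t)\ge\Psi(r,t)$, which contradicts $\Psi(x')\le\Psi(x)$ because $\Psi$ is even in $s$.

To prove (ii), take $\sigma=\max\{r,\bar r\}$. By (i) and (3) we have $r'-\sigma\le\frac\zeta3(\sigma+r')$, so $r'\le\frac{3+\zeta}{3-\zeta}\sigma\le(1+\zeta)\sigma$.

In case (iii), $|s'-s|=|r'-r|$. Then (i) with $\sigma=r$ gives $r'-r\le|r'-r|/3$, so $r'\le r$.

To prove (iv), suppose $r'\ge\bar r$. By (3), at $x'$ we have $|\partial_t\Psi\,w^Td|\le\frac13|\partial_s\Psi\,u^Td|$, and the right-hand side is nonzero. Thus $\nabla\Psi(x')^Td\ne0$.

To prove (v), suppose $r'>\rho_j$. By (iv), $x'-x\in S$. By (ii), $\max\{r,\bar r\}>\omega_j\ge\bar r$, so $r>\omega_j$. By (iii), $ss'<0$. Using (ii) again, we get
$$\omega_j<\frac{r+r'}2=\frac{|s'-s|}2\le(1+\zeta)\rho_j<\omega_{j+1}.$$
This is impossible for a step in $S$. □

A path may still enter the valley with $r$ much larger than $H(\eta,\ell)$, and then take long steps from one side to the other. We now show that these steps produce little net progress.

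**Proposition 3.4.** *Let $z_0,\dots,z_K$ satisfy $t_k\in J$ and $r_k\le B$. Suppose that each move is admissible for some $(\eta,\ell)$-valley over $J$, which may depend on $k$. Then*
$$|t_K-t_0|\le C\big(B+K\eta(B+\ell)\big).$$

**Proof.** Let $j(k)$ be the smallest $j\ge j_0$ with $r_k\le\rho_j$. By Proposition 3.3(v), $j(k)$ is nonincreasing. We split the indices into maximal blocks on which it is constant. By (2) and (4), each move inside the block with $j(k)=j_0$ changes $t$ by at most $C\eta\ell$.

Consider a block with $j(k)=j>j_0$, containing $K_j$ moves. All its points satisfy $\bar r<\rho_{j-1}<r\le\rho_j$, and in particular $\rho_j\le B/\theta$. By Proposition 3.3(iv), all its steps belong to $S$. They are of two kinds.

- *The sign of $s$ changes.* Then $|s'-s|/2=(r+r')/2$ lies in $(\rho_{j-1},\rho_j]$, so it equals $\omega_j$. By Proposition 3.1(iii), the quantity $t-m_js$ is unchanged. Moreover, Proposition 3.3(i) with $\sigma=r$, together with $r'\le2r$, gives
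$$r'-r\le3\eta M(r+\ell)\le3\eta M(B+\ell).$$
- *The sign of $s$ is kept.* Then $r'\le r$ by Proposition 3.3(iii), and $t-m_js$ changes by at most $2M(r-r')$.

Since $r$ stays in $(0,\rho_j]$, its total decrease over the moves of the second kind is at most $\rho_j+3\eta M(B+\ell)K_j$. Over the whole block, $m_js$ changes by at most $2M\rho_j$. Hence $t$ changes by at most
$$4M\rho_j+6M^2\eta(B+\ell)K_j .$$
The move that leaves the block, if there is one, adds at most $2M\rho_j$.

The numbers $\rho_j$ of these blocks are at most $B/\theta$ and decrease at least by the factor $(1+\zeta)^{-2}$ from one block to the next. Their sum is therefore at most $CB$, and adding over the blocks completes the proof. □

For convex valleys the following simpler statement will suffice.

**Corollary 3.5.** *Let $z_0=0$, and let each move of $z_0,z_1,\dots$ be admissible for a convex function that is an $(\eta,\ell)$-valley over $[-T,T]$. Put $H=H(\eta,\ell)$ and suppose $6MH<T$. Then $r_k\le H$ and $|t_k|\le T/2$ for all $k\le T/(4MH)$.*

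**Proof.** Suppose $r_k\le H$ and $|t_k|\le T/2$. If $|t_{k+1}|>T$, consider the point of the segment $[z_k,z_{k+1}]$ where $|t|=T$. By convexity, its value does not exceed that of $z_k$. By Proposition 3.3(ii) and (2), it lies within $3MH<T/2$ of $z_k$, a contradiction.

Thus $|t_{k+1}|\le T$. Proposition 3.3(v) gives $r_{k+1}\le H$, and (2) gives $|t_{k+1}-t_k|\le2MH$. The result follows by induction. □

## 4. Lower bounds and a derivative-free method attaining them

We fix two auxiliary functions of class $C^\infty$.

- The function $\chi$ is convex, vanishes on $(-\infty,0]$, and has $\chi'=1$ on $[1,\infty)$. Note that $\chi(y)\ge y-1$.
- The function $g$ has period 2 and satisfies $g\ge7$, $g'\ge-6$, and $g'=-6$ on $[0,1]$. To obtain it, add to $-6$ a nonnegative periodic bump of integral 12 supported in $(1,2)$, and integrate.

Let $\beta$ be an upper bound for $g$ and for $2+|g'|$. The following is our main result.

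**Proposition 4.1.** *For every $n\ge2$, $D$ and $\theta$ there are $c,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$ there is an unconstrained problem (1), with three $C^\infty$ components and satisfying Assumption 1, such that no point $z_k$ with $k\le c\epsilon^{-3}$ of any descent path is $\epsilon$-stationary.*

**Proof.** Let $x_0=0$ and define
$$v(t)=-2\epsilon t+2\epsilon\chi(t-1/\epsilon),\qquad h(x)=\chi(\|x\|-\epsilon^{-3}),\qquad f_0(x)=\sqrt{1+s^2}+v(t)+h(x),$$
$$f_1=f_0+s,\qquad f_2=f_0-s,\qquad f_3=f_0-\epsilon g(t).$$
Then $f=f_0+|s|$. We have $-2\epsilon\le v'\le0$ and $v\ge-2-2\epsilon$, and $h$ is radially unbounded. Assumption 1 therefore holds with an absolute constant. Below, $\epsilon$ is small enough in terms of $D$ and $\theta$.

We first exclude $\epsilon$-stationary points with $\|x\|\le\epsilon^{-3}$ and $t\le1/\epsilon$. Since $f-f_3\ge7\epsilon$, the second inequality of Definition 2.1 forces $\lambda_3\le1/7$. Then
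$$w^T\sum_i\lambda_i\nabla f_i(x)=-2\epsilon-\lambda_3\epsilon g'(t)\le-2\epsilon+\tfrac67\epsilon<-\epsilon,$$
which violates the first inequality.

Next we describe the smoothing function. Put $y=s/\mu$, $E=e^{-\epsilon g(t)/\mu}\in(0,1)$ and $Z=2\cosh y+E$. Then $f(\cdot,\mu)=\Psi_\mu+h$, where
$$\Psi_\mu=\sqrt{1+s^2}+v(t)+\mu\ln Z,$$
$$\partial_s\Psi_\mu=\frac s{\sqrt{1+s^2}}+\frac{2\sinh y}Z,\qquad\partial_t\Psi_\mu=v'(t)-\epsilon g'(t)\frac EZ .$$
For $s>0$ we have $\partial_s\Psi_\mu\ge s/(1+s)$ and $|\partial_t\Psi_\mu|\le\beta\epsilon$. Hence, for every $\mu>0$,
$$\Psi_\mu\text{ is a }(\beta\epsilon,1)\text{-valley over }R. \tag{5}$$

Now let $J_i=[2i,2i+1]$, where $i\ge1$ and $2i+1\le1/\epsilon$. On $J_i$ we have $v'=-2\epsilon$ and $g'=-6$, so $\partial_t\Psi_\mu=-4\epsilon(\cosh y-E)/Z$. For $s>0$ we use only the second term of $\partial_s\Psi_\mu$, together with $\cosh y-1\le\sinh y$, $1-E\le\epsilon g(t)/\mu$ and $\sinh y\ge s/\mu$. This gives
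$$\frac{|\partial_t\Psi_\mu|}{\partial_s\Psi_\mu}\le2\epsilon\,\frac{(\cosh y-1)+(1-E)}{\sinh y}\le2\epsilon\Big(1+\frac{\epsilon g(t)}s\Big). \tag{6}$$
The parameter $\mu$ has disappeared. Hence, for every $\mu>0$,
$$\Psi_\mu\text{ is a }(2\epsilon,\beta\epsilon)\text{-valley over }J_i. \tag{7}$$

Consider a descent path, and let $B=H(\beta\epsilon,1)$, so that $B\le C\epsilon$ by (4). We claim that, for $k\le\epsilon^{-3}$, we have $\|z_k\|\le k$ and $r_k\le B$, and that the moves up to $z_k$ are admissible for the corresponding functions $\Psi_\mu$.

Suppose this holds for some $k\le\epsilon^{-3}-1$. Since $h(z_k)=0$ and $h\ge0$, we get $\Psi_{\mu_k}(z_{k+1})\le\Psi_{\mu_k}(z_k)$. By (5), Proposition 3.3(ii) and (2), the step has length at most $3MB\le1$. So $\|z_{k+1}\|\le k+1$ and $\nabla h(z_{k+1})=0$, and the move is admissible for $\Psi_{\mu_k}$. Proposition 3.3(v) gives $r_{k+1}\le B$, which proves the claim. In particular, each of these moves changes $t$ by at most $2MB$.

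Finally, suppose that $z_K$ is $\epsilon$-stationary and $K\le\epsilon^{-3}$. Then $t_K>1/\epsilon$. For each interval $J_i$, let $k''$ be the first index with $t>2i+1$, and let $k'$ be the last earlier index with $t<2i$. The points strictly between these indices have $t\in J_i$, and $t$ increases by at least $1-4MB$ from the first of them to the last.

Let $K_i$ be the number of moves between these points. By (7) and Proposition 3.4,
$$1-4MB\le C\big(B+2\epsilon K_i(B+\beta\epsilon)\big).$$
Since $B\le C\epsilon$, we obtain $K_i\ge c_1\epsilon^{-2}$, with $c_1>0$ depending only on $D$ and $\theta$. The intervals $J_i$ are disjoint and there are at least $1/(4\epsilon)$ of them. Thus $K\ge c_1\epsilon^{-3}/4$, and any $c<\min\{1,c_1/4\}$ has the required property. □

The role of the third component in (6) is as follows.

- If $\mu$ is at most of order $\epsilon$, the slope along the valley is of order $\epsilon$. The curvature across it is of order $1/\mu$, so the natural stepsize is $O(\epsilon\mu)=O(\epsilon^2)$.
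- If $\mu$ is larger, the curvature is milder, but the smoothing function approaches the mean of the components, up to a constant. On $J_i$ this mean does not depend on $t$. The slope drops to order $\epsilon^2/\mu$, and the natural stepsize is again $O(\epsilon^2)$.

The same cancellation gives a lower bound for affine data.

**Proposition 4.2.** *For every $n\ge2$, $D$ and $\theta$ there are $c,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$ there is a problem (1), with three affine components, $\mathcal F=[-1,1]^n$ and satisfying Assumption 1, such that every descent path has $f(z_k)-f^\star>\epsilon$ for all $k\le c\epsilon^{-2}$.*

**Proof.** Let $x_0=0$, $f_{1,2}=\pm s-2\epsilon t$ and $f_3=-2\epsilon t-6\epsilon(1-t)$. For $|t|\le1/2$, the computation leading to (6) applies with $6(1-t)\in[3,9]$ in place of $g(t)$. Thus every $f(\cdot,\mu)$ is a convex $(2\epsilon,9\epsilon)$-valley over $[-1/2,1/2]$.

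By Corollary 3.5 and (4), $|t_k|\le1/4$ for $k\le c\epsilon^{-2}$. For these indices $f(z_k)\ge-\epsilon/2$, whereas $f^\star\le f(w)=-2\epsilon$. □

We now show that both exponents are attained. In the spirit of [1, Assumption 2], let $D$ be a finite set of unit vectors that contains generators of each cone
$$T_I=\{d:\ a_l^Td\le0,\ l\in I\},$$
where $I$ is any set of constraint indices. Without constraints one can take $D=\{\pm e_1,\dots,\pm e_n\}$.

The method below is the two-loop scheme of [2], with a constant stepsize in each inner loop as in [12]. Its analysis is standard. We avoid the logarithm by adding up the decreases over all inner loops, and we treat the constraints as in [13].

**Algorithm SD**

**Data.** $x_0\in\mathcal F$, $\theta\in(0,1)$.

**Step 0.** Set $j=0$ and $x=x_0$.

**Step 1.** *(Sampling)* Set $\mu=\theta^j$. While some $d\in D$ satisfies $x+\mu^2d\in\mathcal F$ and $f(x+\mu^2d,\mu)\le f(x,\mu)-\mu^3$, replace $x$ by $x+\mu^2d$.

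**Step 2.** *(Update)* Set $x^j=x$, increase $j$ by one, and go to Step 1.

**Proposition 4.3.** *Under Assumption 1, Algorithm SD generates a descent path and finds an $\epsilon$-stationary point in $O(\epsilon^{-3})$ function evaluations. If the $f_i$ are convex and $\mathcal F$ has diameter at most $R_0$, it finds a point with $f(x)-f^\star\le\epsilon$ in $O(\epsilon^{-2})$ evaluations. The constants depend only on $G,q,A,D,\theta$ and, in the second case, on $R_0$.*

**Proof.** The accepted steps belong to $S$, so they form a descent path. Let $x=x^j$, $\mu=\theta^j$ and $I=\{l:\ b_l-a_l^Tx\le\mu^2\}$. For $d\in D\cap T_I$, the point $x+\mu^2d$ is feasible and was rejected. By Proposition 2.2(ii),
$$\nabla f(x,\mu)^Td\ge-C_1\mu,\qquad C_1=1+G+G^2 .$$

Let $p$ be the projection of $-\nabla f(x,\mu)$ onto $T_I$. Then $-\nabla f(x,\mu)=p+A^T\nu$, where $p^TA^T\nu=0$ and $\nu\ge0$ is supported on $I$. By Carathéodory's theorem, both $p$ and $A^T\nu$ can be represented with linearly independent generators, and there are finitely many such families. Hence, for a constant $\kappa=\kappa(A,D)$, we may assume $\sum_l\nu_l\le\kappa G$ and write $p$ as a nonnegative combination of $D\cap T_I$ with total weight at most $\kappa\|p\|$. It follows that
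$$\|p\|^2=-\nabla f(x,\mu)^Tp\le\kappa C_1\mu\|p\|,\qquad\nu^T(b-Ax)\le\kappa G\mu^2 .$$
By Proposition 2.2(iii), $x^j$ is $C_2\theta^j$-stationary for a constant $C_2$.

By Proposition 2.2(i), the current value $f(x,\mu)$ never increases, and its total decrease is at most $G+\ln q$. Each move made before $x^j$ is obtained decreases it by at least $\theta^{3j}$. Each move, and each completion of Step 1, costs at most $|D|+1$ evaluations. This proves the first bound.

In the convex case, let $x$ be $\tau$-stationary with multipliers $\lambda,\nu$. For all $z\in\mathcal F$,
$$f(z)\ge\sum_i\lambda_i\big(f_i(x)+\nabla f_i(x)^T(z-x)\big)\ge\sum_i\lambda_if_i(x)-\nu^T(b-Ax)-\tau R_0\ge f(x)-\tau(1+R_0).$$
Thus $f(x^j)-f^\star=O(\theta^j)$. The next execution of Step 1 can decrease the smoothing function by only $O(\theta^j)$, so it makes $O(\theta^{-2j})$ moves. Summing over $j$ gives the second bound. □

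## 5. Complexity results for Algorithm DF

We now consider the algorithm analyzed in [1, Section 4], for unconstrained problems. We use the directions $(d^1,\dots,d^{2n})=(e_1,-e_1,\dots,e_n,-e_n)$ and omit the optional improvement in its Step 3. The variant with one stepsize per coordinate, used in the experiments of [1], is not considered here.

**Algorithm DF**

**Data.** $x_0\in R^n$; $\tilde\alpha_0,\mu_0,\gamma>0$; $\theta,\delta\in(0,1)$; $k=0$.

**Step 1.** Set $y^1=x_k$ and $\tilde\alpha_k^1=\tilde\alpha_k$.

**Step 2.** For $i=1,\dots,2n$, say that $\xi>0$ *passes* if $f(y^i+\xi d^i,\mu_k)\le f(y^i,\mu_k)-\gamma\xi^2$.

- If $\tilde\alpha_k^i$ does not pass, set $\alpha_k^i=0$ and $\tilde\alpha_k^{i+1}=\theta\tilde\alpha_k^i$.
- Otherwise, divide it by $\delta$ as long as the result passes, and set both $\alpha_k^i$ and $\tilde\alpha_k^{i+1}$ to the last passing value.

In both cases set $y^{i+1}=y^i+\alpha_k^id^i$.

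**Step 3.** Let $\Delta_k=\max_{i\le2n}\{\tilde\alpha_k^i,\alpha_k^i\}$. Set $x_{k+1}=y^{2n+1}$, $\tilde\alpha_{k+1}=\tilde\alpha_k^{2n+1}$ and $\mu_{k+1}=\min\{\mu_k,\Delta_k^{1/2}\}$. Increase $k$ and go to Step 1.

Since $\tilde\alpha_k^{i+1}\ge\theta\max\{\tilde\alpha_k^i,\alpha_k^i\}$, we have $\Delta_{k-1}\le\theta^{-2n}\tilde\alpha_k$. Therefore
$$\mu_k\le\theta^{-n}\tilde\alpha_k^{1/2}\qquad\text{for }k\ge1. \tag{8}$$

The upper bound in the next proposition uses the summation argument familiar from the smooth case [4], [5].

**Proposition 5.1.** *Fix $n$ and the parameters of Algorithm DF.*

(i) *Under Assumption 1, the algorithm finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ iterations, with a constant depending only on $G$, $q$, $n$ and the parameters.*

(ii) *If $n\ge3$, there is $c>0$ such that, for every small $\epsilon$, some problem with two convex components satisfying Assumption 1 has no $\epsilon$-stationary iterate $x_k$ with $k\le c\epsilon^{-4}$.*

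**Proof.** To prove (i), note that the acceptance test and Proposition 2.2(i) give
$$\gamma\sum_{k,i}(\alpha_k^i)^2\le G+\mu_0\ln q .$$
Moreover, $(\tilde\alpha_k^{i+1})^2\le\theta^2(\tilde\alpha_k^i)^2+(\alpha_k^i)^2$. Summing, we find that $\sum_k\Delta_k^2$ is bounded by a constant.

Let $0<\tau<\min\{1,\mu_0,\tilde\alpha_0^{1/2}\}$, and let $k$ be the first index with $\Delta_k\le\tau^2$. Then $1\le k=O(\tau^{-4})$. By the choice of $k$ and by (8), $\tau<\mu_k\le\theta^{-n}\tau$.

For each $i$, some $\xi\le\tau^2/\delta$ fails to pass at $y^i$, and $\|y^i-x_k\|\le2n\tau^2$. With $L=G+G^2/\tau$, Proposition 2.2(ii) gives
$$\nabla f(x_k,\mu_k)^Td^i\ge-(\gamma+L/2)\tau^2/\delta-2nL\tau^2=-O(\tau).$$
Hence $\|\nabla f(x_k,\mu_k)\|=O(\tau)$, and $x_k$ is $O(\tau)$-stationary by Proposition 2.2(iii). Taking $\tau$ to be a small multiple of $\epsilon$ proves (i).

To prove (ii), denote the coordinates by $x^{(1)},\dots,x^{(n)}$ and let $x_0=0$. Put
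$$\bar\alpha=\frac{9\epsilon^2}{\delta\theta^{2n+10}},\qquad T=\frac1{\gamma\bar\alpha},\qquad h(x)=\chi(|x^{(1)}|-T)+\chi\big(\|(x^{(2)},\dots,x^{(n)})\|-1\big),$$
$$f_{1,2}(x)=\pm(x^{(2)}-x^{(3)})-\epsilon(x^{(2)}+x^{(3)})-\gamma\bar\alpha x^{(1)}+h(x).$$
For small $\epsilon$, these functions are convex and satisfy Assumption 1. No point of the segment $[0,Te_1]$ is $\epsilon$-stationary: there, the second and third entries of any convex combination of the two gradients add up to $-2\epsilon$.

Suppose $x_k\in[0,(T-\bar\alpha)e_1]$. Along $e_1$, a stepsize passes if and only if it is at most $\bar\alpha$. So the move along $e_1$ has length at most $\bar\alpha$, and the next trial stepsize $\sigma=\tilde\alpha_k^2$ satisfies
$$\sigma\ge\theta\tilde\alpha_k,\qquad\sigma\ge\theta\delta\bar\alpha .$$
No stepsize passes along $-e_1$.

Along $\pm e_2$ and $\pm e_3$, the trial stepsizes satisfy $\xi\ge\theta^4\sigma$. For $k\ge1$, (8) gives
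$$\xi/\mu_k\ge\theta^{n+9/2}\sigma^{1/2}\ge\theta^{n+5}(\delta\bar\alpha)^{1/2}=3\epsilon .$$
For $k=0$ and small $\epsilon$ we also have $\xi/\mu_0\ge\theta^5\tilde\alpha_0/\mu_0\ge3\epsilon$. The function $(\ln\cosh y)/y$ is increasing, and it exceeds $\epsilon$ at $y=3\epsilon$ when $\epsilon$ is small. Hence such a trial changes the smoothing function by at least
$$\mu_k\ln\cosh(\xi/\mu_k)-\epsilon\xi\ge0,$$
and it does not pass. The remaining directions give no decrease either.

By induction, $x_k\in[0,Te_1]$ for all $k\le T/\bar\alpha-1$. Since $T/\bar\alpha$ is a constant multiple of $\epsilon^{-4}$, (ii) follows. □

The factor $\theta^{-n}$ in (8) reflects an actual feature of the algorithm. One unsuccessful iteration multiplies the stepsize by $\theta^{2n}$, and $\mu$ may then fall abruptly and never recover. This rules out any complexity bound polynomial in $n$.

**Proposition 5.2.** *Let $\tilde\alpha_0=\mu_0=1$ and $\theta=\delta=1/2$, as in [1], and let $\gamma>0$. There is an absolute constant $c>0$ such that, for every $n\ge2$, some problem with three convex components satisfying Assumption 1 has $f(x_k)-f^\star>1/13$ for all $k\le c2^n$.*

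**Proof.** Apply Proposition 3.1 in the plane of $e_1,e_2$, with $D=\{\pm e_1,\pm e_2\}$ and $\theta=1/2$. Let $\sigma>0$ be a small absolute constant, $T=1/((4e+2)\sigma)$ and $h(x)=\chi(\|x\|-1/\sigma)$. Take $x_0=0$ and
$$f_{1,2}=\pm s-2\sigma t+h,\qquad f_3=4e\sigma t-1+h .$$

For $\mu=1$ the weights $\lambda_i(0,1)$ are proportional to $(1,1,e^{-1})$, so $\nabla f(0,1)=0$. By convexity, the origin minimizes $f(\cdot,1)$. Iteration 0 therefore makes no move and gives $\mu_1=1$, $\tilde\alpha_1=4^{-n}$. Iteration 1 makes no move either, and gives $\mu_2=2^{-n}$. All later moves use $\mu\le2^{-n}$.

We have $f(\cdot,\mu)=\Psi_\mu+h$, where
$$\Psi_\mu=-2\sigma t+\mu\ln\big(2\cosh(s/\mu)+e^{(t/T-1)/\mu}\big).$$
For $s>0$ and $t\le T$,
$$\partial_s\Psi_\mu\ge\tfrac23\tanh(s/\mu)\ge\tfrac23(1+\mu/s)^{-1},\qquad|\partial_t\Psi_\mu|\le4e\sigma .$$
So, for $\mu\le2^{-n}$, $\Psi_\mu$ is a convex $(17\sigma,2^{-n})$-valley over $[-T,T]$. By (4), $H=H(17\sigma,2^{-n})\le C\sigma2^{-n}$.

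While the current point lies in the plane, with $r\le H$ and $|t|\le T/2$, the function $h$ vanishes there. The directions $\pm e_3,\dots,\pm e_n$ then fail, and the next move is admissible for $\Psi_\mu$. By induction and Corollary 3.5, these conditions hold for the first $T/(4MH)$ moves. This number is at least a constant times $2^n$, and an iteration contains at most four moves.

During these moves $f\ge-\sigma T$, whereas $f^\star\le f(Tw)=-2\sigma T$. Finally, $\sigma T=1/(4e+2)>1/13$. □

## A. Appendix

The main lower bound is not specific to the exponential function. Let $\phi:R^3\to R$ be symmetric in its arguments, with a Lipschitz gradient taking values in the unit simplex. Suppose that, for some $c_0>0$,
$$(\partial_1\phi-\partial_2\phi)(y,-y,-z)\ge c_0\min\{y,1\}\qquad\text{for all }y,z\ge0. \tag{9}$$

**Proposition A.1.** *Proposition 4.1 remains true if $f(x,\mu)$ is replaced by $\mu\phi(f_1(x)/\mu,f_2(x)/\mu,f_3(x)/\mu)$, with $c$ and $\epsilon_0$ depending also on $\phi$.*

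**Proof.** We use the same problem. The partial derivatives of $\phi$ add up to one, so the smoothing function equals $\Psi_\mu+h$, where
$$\Psi_\mu=\sqrt{1+s^2}+v(t)+\mu\phi(y,-y,-\epsilon g(t)/\mu),\qquad y=s/\mu .$$
This function is even in $s$, and (5) holds as before.

By symmetry, $\partial_3\phi(0)=1/3$. On $J_i$, for $s>0$, the Lipschitz property gives
$$|\partial_t\Psi_\mu|=2\epsilon|1-3\partial_3\phi|\le C_\phi\epsilon\min\{1,\ y+\beta\epsilon/\mu\}\le C_\phi\epsilon\Big(1+\frac{\beta\epsilon}s\Big)\min\{y,1\}.$$
By (9), $\Psi_\mu$ is a $(C_\phi\epsilon/c_0,\beta\epsilon)$-valley over $J_i$. This replaces (7), and the rest of the proof is unchanged. □

An example is the quadratic smoothing of Nesterov [14], $\phi(z)=\max_\lambda\{\lambda^Tz-\|\lambda\|^2/2\}$, where $\lambda$ ranges over the unit simplex. Its gradient $\lambda$ is the projection of $z$ onto the simplex. At $(y,-y,-z)$ we have either $\lambda_1-\lambda_2=2y$, or $\lambda_2=0$ and $\lambda_1\ge1/3$. Thus (9) holds with $c_0=1/3$.
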